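# Low-Rate Asymptotics of the Error Exponent for Generalized Gaussian Noise of Shape $q$ under a Power Constraint of Order $r<q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For additive white generalized Gaussian noise of shape $q$ and an $r$th power constraint on each codeword, with $1\le r<q$, we bound the optimal error exponent from both sides as the rate $R$ tends to zero. For Gaussian noise the bounds determine the exponent up to a factor $1+O(R^{c})$, where $c=\min\{1/5,\,1/r-1/2\}$. This includes the average absolute value constraint, for which the Shannon upper bound of Tridenski and Somekh-Baruch is infinite at low rates. For $r<q\le2$ we find three terms of the expansion, and show that the exponent exceeds the multi-letter expurgated exponent at all sufficiently small rates. For $q>2$ we find two terms and confine the third to an explicit interval.

## I. Introduction

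Tridenski and Somekh-Baruch [1] bounded from above the optimal error exponent $E(R)$ of the additive white generalized Gaussian noise channel with shape parameter $q\ge1$ and a power constraint of order $r\geq1$. We ask how far their bounds can be lowered when $q>r$ and the rate is small. The basic example is Gaussian noise with the average absolute value constraint:
$$
w(y|x)=\sqrt{\nu/\pi}\,e^{-\nu(y-x)^2},\qquad \frac1n\sum_{i=1}^n|x_i|\le s .
$$
Here the bound of [1, Theorem 3] is $+\infty$ for $R<\ln(2\sqrt e/\pi)\approx0.048$ nats.

To see what to expect, take codewords with $k=pn$ entries equal to $\pm s/p$, called pulses, and zeros elsewhere. If any two codewords share fewer than $j=(1-\delta)k$ pulses, then all squared distances are at least $2\delta s^2n/p$. The number $M$ of codewords satisfies
$$
\frac1n\ln M\overset{(a)}\le\frac1n\ln\frac{2^j\binom nj}{\binom kj}\overset{(b)}\le p\Big[(1-\delta)\ln\frac{2e}p+\delta\ln\delta\Big]+o_n(1). \tag{1}
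$$
Step $(a)$ is Johnson's count [2]: a set of $j$ signed pulses lies in at most one codeword. Step $(b)$ uses $\binom nj\le(en/j)^j$ and Stirling's formula.

We show that the best trade-off allowed by (1) is nearly attained at low rates, and that no real-valued codebook does appreciably better. For the example, Theorem 1 gives $E(R)$ in closed parametric form up to a factor $1+O(R^{1/5})$. In particular,
$$
E(R)=\frac{\nu s^2}{8R}\Big[\ln\frac1R+\ln\ln\frac1R+1-\ln2+o(1)\Big],\qquad R\to0. \tag{2}
$$
Theorem 2 extends (2) to $1\le r<q\le2$. Theorem 3 treats $q>\max\{2,r\}$, where the constant term is bounded but not determined. We claim nothing for $q\le r$.

The order of growth in (2) follows from Schütt's estimate of the entropy numbers of $\ell_r$ balls [3], together with Lemma 1 below. The standard lower bound at low rates is the expurgated exponent [4], [5]. For discrete channels, Shannon, Gallager and Berlekamp [6] conjectured that its multi-letter version is tight. Counterexamples were found by Katsman, Tsfasman and Vlăduţ [7] for symmetric channels with large alphabets, and by Dalai and Polyanskiy [8] for typewriter channels. Theorem 4 shows that tightness also fails on the real Gaussian channel, for every $1\le r<2$.

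Our codes concatenate algebraic-geometry codes [9] with pulse-position modulation, as Ericson and Zinoviev did for constant weight codes [10]. Plain concatenation misses the term $p(1-\delta+\delta\ln\delta)$ in (1). We recover it by mapping most outer symbols to silence and averaging over translates, in the manner of Elias and Bassalygo [11]. The converse is also of Elias–Bassalygo type. Its main ingredient is an explicit measure that controls all real inputs at once. The bound on the expurgated exponent uses positive definite kernels, following Jelinek [12] and Lovász [13].

Sections II and III give the model and the definitions. Section IV contains the theorems, with proofs that rest on the later sections. Section V reduces the exponent to a minimum distance, Section VI constructs the codes, and Sections VII and VIII prove the converse.

### Notation

Logarithms are natural, and $H$ is the binary entropy function. Bold letters are vectors. The symbols $O$, $o$, $\Theta$, $\sim$ refer to $R\to0$, or to $\ell\to\infty$ for the parameter $\ell$ of Section III, with constants depending only on $q,r,\nu,s$. The symbol $o_n(1)$ refers to $n\to\infty$ with everything else fixed. That limit is always taken first.

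## II. Communication system

Throughout, $1\le r<q$ and $\nu,s>0$ are fixed. The channel is memoryless, with density
$$
w(y|x)=c_w\,e^{-\nu|y-x|^q},\qquad c_w=\frac{q\nu^{1/q}}{2\Gamma(1/q)} .
$$
A codebook is a list of $M=\lfloor e^{nR}\rfloor$ vectors $\mathbf x(1),\dots,\mathbf x(M)\in\mathbb R^n$, each satisfying
$$
\|\mathbf x\|_r^r\le ns^r. \tag{3}
$$
A decoder assigns disjoint open regions to the messages, and $P_e$ is the average error probability. The quantity bounded in [1], and the corresponding distance, are
$$
E(R)\triangleq\limsup_{n\to\infty}\,\sup\Big\{-\frac1n\ln P_e\Big\},\qquad
\Delta(R)\triangleq\limsup_{n\to\infty}\,\sup\,\min_{i\ne j}\frac{\|\mathbf x(i)-\mathbf x(j)\|_q^q}n .
$$
The suprema are over codebooks and, in the first case, decoders.

Let $B(\mathbf x,\mathbf x')=\int\sqrt{w(\mathbf y|\mathbf x)w(\mathbf y|\mathbf x')}\,d\mathbf y$. We take the multi-letter expurgated exponent in the form
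$$
E_{\rm ex}(R)\triangleq\sup\Big\{-\frac\rho n\ln\mathbb E\Big[e^{\tau(\mathbf X)+\tau(\mathbf X')}B(\mathbf X,\mathbf X')^{1/\rho}\Big]-\rho R\Big\}. \tag{4}
$$
The supremum is over $n\ge1$, $\rho\ge1$, i.i.d. vectors $\mathbf X,\mathbf X'\in\mathbb R^n$ with $\mathbb E\|\mathbf X\|_r^r\le ns^r$, and functions $\tau$ with $\mathbb E\tau(\mathbf X)=0$. The tilt $\tau$ covers both the cost-constrained exponent of [4] and the constant-composition exponent studied in [5].

## III. Definitions

Put
$$
\theta\triangleq r/q,\qquad \gamma\triangleq1/\theta-1,\qquad L\triangleq\ln(1/R).
$$
For $\delta<\theta$ close to $\theta$, let
$$
\ell\triangleq\frac{\theta\ln(1/\delta)}{\theta-\delta}. \tag{5}
$$
As $\delta\uparrow\theta$ we have $\ell\uparrow\infty$ and $d\ell/d\delta=\Theta(\ell^2)$. We may therefore regard $\delta$ and the following quantities as functions of a large parameter $\ell$:
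$$
t\triangleq\ell+\ln\delta,\qquad p\triangleq2e^{-t},\qquad A\triangleq sp^{-1/r},\qquad\lambda\triangleq\ell/A^q,
$$
$$
R_\ell\triangleq p\,(t-\delta\ell+1-\delta),\qquad D_\ell\triangleq2\delta pA^q=2s^q\delta p^{-\gamma}. \tag{6}
$$
Here $R_\ell$ is the rate in (1), and (5) says that $\delta\ell=\theta t$.

Differentiation gives $dR_\ell=-p(t-\delta\ell)\,dt-p\ell\,d\delta$ and $\frac\lambda2dD_\ell=p\gamma\delta\ell\,dt+p\ell\,d\delta$. Since $t-\delta\ell=\gamma\delta\ell$, we obtain
$$
dR_\ell=-\tfrac\lambda2\,dD_\ell,\qquad R_\ell+\tfrac\lambda2D_\ell=p\,(t+1-\delta). \tag{7}
$$
Moreover,
$$
R_\ell\sim(1-\theta)\ell p,\qquad
\frac{d}{d\ell}\big(\ln p,\ln R_\ell,\ln D_\ell,\ln\lambda,\ln A\big)\to\big(-1,-1,\gamma,-\tfrac1\theta,\tfrac1r\big). \tag{8}
$$
So for small $R$ we can define $D^*$ and $E^*$ by
$$
D^*(R_\ell)\triangleq D_\ell,\qquad E^*(R)\triangleq\nu2^{-q}D^*(R).
$$
By (8), as $R\to0$ and $\zeta\to0$,
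$$
D^*\big((1+\zeta)R\big)=\big[1-(\gamma+o(1))\zeta\big]D^*(R). \tag{9}
$$

Finally, let
$$
\Phi(R,\beta)\triangleq2^{1-q}\nu s^q\,\theta\left[\frac{(1-\theta)(L+\ln L+\beta)}R\right]^\gamma,\qquad
b\triangleq\ln\big(2e(1-\theta)\big)+\frac{\ln\theta}\gamma .
$$
At $R=R_\ell$ we have $1/p=(1-\theta)(t+1+o(1))/R$, and hence $t=L+\ln L+\ln(2(1-\theta))+o(1)$. Also $\delta=\theta t/\ell=\theta\,[1+(\ln\theta+o(1))/t]$. Substitution in (6) gives
$$
E^*(R)=\Phi\big(R,\,b+o(1)\big). \tag{10}
$$

## IV. Main results

The proofs of Theorems 1–3 rely on Lemmas 1, 2 and 5. The proof of Theorem 4 relies on Lemmas 1 and 3. We also use Schoenberg's theorem [14]: for $q\le2$ and $\mu>0$, the kernels $e^{-\mu|x-y|^q}$ and $|x|^q+|y|^q-|x-y|^q$ on $\mathbb R$ are positive semidefinite.

**Theorem 1 (Case $q=2$).** *Let $q=2$, $1\le r<2$ and $c=\min\{1/5,\,1/r-1/2\}$. Then, as $R\to0$,*
$$
E(R)=\big(1+O(R^c)\big)E^*(R).
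$$
*For $r=1$ this reads, with $\ell=\ln(1/\delta)/(1-2\delta)$ and $\delta\uparrow1/2$,*
$$
R=2e^{-\ell}\Big(\ell+\frac1\delta-1\Big),\qquad E(R)=\big(1+O(R^{1/5})\big)\,\frac{\nu s^2}4\,\delta^2e^{\ell}.
$$

*Proof:* Let $\zeta=R^{1/5}$. When $R_\ell\sim R$, both $p$ and $e^{-\ell}$ are $\Theta(R/L)$, so the rate errors in Lemmas 2 and 5 are $o(\zeta R)$. Apply Lemma 2 with $R_\ell=(1+\zeta)R$, and Lemma 5 with $R_\ell=(1-2\zeta)R$. By (9),
$$
\Delta(R)\ge(1-O(\zeta))D^*(R),\qquad \Delta\big((1-\zeta)R\big)^{1/q}\le(1+O(\zeta))D^*(R)^{1/q}+2 .
$$
Lemma 1 then gives
$$
E(R)=\big[1+O(\zeta)+O\big(D^*(R)^{-1/q}\big)\big]E^*(R). \tag{11}
$$
By (10), $D^*(R)^{-1/2}=O(R^{\gamma/2})$, and $\gamma/2=1/r-1/2$. $\square$

**Theorem 2 (Case $q\le2$).** *Let $1\le r<q\le2$. Then $E(R)=\Phi(R,\,b+o(1))$ as $R\to0$.*

*Proof:* The rate errors in Lemmas 2 and 5 are now $o(p)=o(R/L)$. Hence the argument for (11) applies with some $\zeta=o(1/L)$. A factor $1+o(1/L)$ changes the second argument of $\Phi$ by $o(1)$, so (10) gives the claim. $\square$

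For $q=2$ and $r=1$, this is (2).

**Theorem 3 (Case $q>2$).** *Let $q>2$ and $1\le r<q$, and put $g=\max\{0,\ \theta\ln2-H(2^{1-q}\theta)\}$. Then, as $R\to0$,*
$$
\Phi\Big(R,\ b+\frac{g}{1-\theta}-o(1)\Big)\le E(R)\le\Phi\Big(R,\ b+\frac{\theta\ln2}{1-\theta}+o(1)\Big).
$$

*Proof:* Suppose $R=R_\ell+(z+o(1))p$ for a constant $z$. By (8) and (9),
$$
D_\ell=\Big[1+\frac{\gamma z+o(1)}{(1-\theta)L}\Big]D^*(R).
$$
By (10), this means $\nu2^{-q}D_\ell=\Phi(R,\,b+z/(1-\theta)+o(1))$. Use Lemma 2 with $z=g$, and Lemma 5 with $z=\theta\ln2$. The remaining factors from Lemmas 1 and 5 are $1+o(1/L)$. $\square$

*Remark:* The two constants differ by at most $H(2^{1-q}\theta)/(1-\theta)$. For $q\ge4$, the inequalities $H(x)\le x\ln(e/x)$ and $\theta\ge1/q$ give $H(2^{1-q}\theta)/\theta\le2^{1-q}\ln(eq2^{q-1})<\ln2$. Thus $g>0$, and the formula of Theorem 2 is false for $q\geq 4$.

**Theorem 4 (Gap to the expurgated exponent).** *Let $1\le r<q\le2$. Then, as $R\to0$,*
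$$
E_{\rm ex}(R)\le\Phi\Big(R,\ b-\frac{H(\theta)}{1-\theta}+o(1)\Big).
$$
*Hence $E(R)>E_{\rm ex}(R)$ for all sufficiently small $R>0$. For $q=2$ and $r=1$, the difference is at least $(\frac14\nu s^2\ln2-o(1))/R$.*

*Proof:* For $\mu>0$, let $F_{\rm ex}(\mu)$ be the supremum of
$$
-\frac1n\ln\mathbb E\,e^{\tau(\mathbf X)+\tau(\mathbf X')-\mu\|\mathbf X-\mathbf X'\|_q^q}
$$
over $n,\mathbf X,\tau$ as in (4). By convexity, for any $q\geq1$,
$$
(x+y)^q\le(1+\xi)^{q-1}x^q+(1+1/\xi)^{q-1}y^q\qquad(x,y\ge0,\ \xi>0). \tag{12}
$$
Since $B$ is at least the integral in (15) below, we get $-\ln B\le(1+\xi)\nu2^{-q}\|\mathbf x-\mathbf x'\|_q^q+5n/\xi$ for $\xi\le1$. Taking $\xi=L^{-2}$ and $\mu=(1+\xi)\nu2^{-q}/\rho$ gives
$$
E_{\rm ex}(R)\le5L^2+(1+L^{-2})\,\nu2^{-q}\sup_{\mu>0}\frac{F_{\rm ex}(\mu)-R}\mu . \tag{13}
$$

Suppose a discrete positive measure $m$ satisfies $\sum_um(u)e^{-\mu|x-u|^q}\ge e^{-z|x|^r}$ for all $x$, where $z>0$. Apply the Cauchy–Schwarz inequality for the kernel $e^{-\mu\|\mathbf x-\mathbf x'\|_q^q}$ to the measures $e^\tau dP_{\mathbf X}$ and $m^{\otimes n}$, truncating the first if its mass is infinite. By Jensen's inequality their inner product is at least $e^{-nzs^r}$. Therefore
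$$
F_{\rm ex}(\mu)\le2zs^r+\ln\sum_{u,u'}m(u)m(u')e^{-\mu|u-u'|^q}. \tag{14}
$$

First take $z=1$ and $m(u)=e^{1-|u|^r}$ on $\mu^{-1/q}\mathbb Z$. The condition holds by rounding $x$ toward zero, and the total mass is at most $e(1+2\mu^{1/q})$. So $F_{\rm ex}(\mu)/\mu$ is bounded when $\mu$ is bounded away from zero.

Every sufficiently small $\mu$ equals $\ell/\tilde A^q$ for some large $\ell$, where $\tilde p=2(1-\theta)e^{-2t}$ and $\tilde A=s\tilde p^{-1/r}$. Dilate the measure of Lemma 3(iii) by $\tilde A$. Then (14) gives $F_{\rm ex}(\mu)\le\tilde p\,(2t+1-\theta+o(1))$. With $y=R/(2\ell\tilde p)$, this becomes
$$
\frac{F_{\rm ex}(\mu)-R}\mu\le2s^q\tilde p^{-\gamma}\Big[1-y+\frac{2\ln\theta+1-\theta+o(1)}{2\ell}\Big].
$$
The right side is negative for $y>2$. For $y$ below a small constant $y_0$ it is $O((y_0L/R)^\gamma)$, which is less than the claimed bound. Uniformly for $y_0\le y\le2$,
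$$
\frac1{\tilde p}=\frac{2\ell y}R,\qquad2\ell=L+\ln L+\ln\frac{2(1-\theta)y}{\theta^2}+o(1).
$$
In this range the right side therefore equals
$$
2s^q\Big(\frac{L+\ln L}R\Big)^\gamma\Big[y^\gamma(1-y)+\frac{\Psi(y)+o(1)}L\Big]
$$
for a continuous function $\Psi$. The unique maximizer of $y^\gamma(1-y)$ is $1-\theta$, so setting $y=1-\theta$ bounds the supremum up to a factor $1+o(1/L)$. By (13), $E_{\rm ex}(R)\le\Phi(R,\beta+o(1))$ with
$$
\beta=\ln\frac{2(1-\theta)^2}{\theta^2}+\frac{2\ln\theta+1-\theta}{1-\theta}=b-\frac{H(\theta)}{1-\theta}.
$$
The remaining claims follow from Theorem 2. $\square$

## V. Error exponent and minimum distance

**Lemma 1 (Distance to exponent).** *Any two inputs at $\ell_q$-distance $d$ satisfy*
$$
\int\min\{w(\mathbf y|\mathbf x),w(\mathbf y|\mathbf x')\}\,d\mathbf y\ge\tfrac12\exp\Big\{-\big(\nu^{1/q}d/2+(2n)^{1/q}\big)^q\Big\}. \tag{15}
$$
*Put $z(R)=\nu2^{-q}\Delta(R)$. If $1/q<z(R)<\infty$ and $0<R'<R$, then*
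$$
z(R)-\tfrac1q\ln\big(eq\,z(R)\big)\le E(R)\le\big(z(R')^{1/q}+2\big)^q .
$$

*Proof:* For the noise vector $\mathbf Z$, the variable $\nu\|\mathbf Z\|_q^q$ has the gamma distribution with shape $n/q$ and scale $1$. By Markov's inequality the set $\{\nu\|\mathbf z\|_q^q\le2n\}$ has probability at least $\frac12$, so its volume is at least $\frac12c_w^{-n}$. Integrating over this set translated to $(\mathbf x+\mathbf x')/2$, and using the triangle inequality, gives (15).

For the lower bound, decode with open $\ell_q$ balls whose radius is half the minimum distance. Then apply the Chernoff bound $\Pr\{\nu\|\mathbf Z\|_q^q\ge nz\}\le e^{-nz}(eqz)^{n/q}$, valid for $z>1/q$.

For the upper bound, at least half of the messages have error probability at most $2P_e$. Two of them are at a distance $d$ with $d^q\le n(\Delta(R')+o_n(1))$. Their error probabilities sum to at least the integral in (15). $\square$

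## VI. Code construction

We use two published facts.

- If $Q$ is the square of a prime and $1/(\sqrt Q-1)<\epsilon<1$, then there are codes in $\mathbb F_Q^N$, for arbitrarily large $N$, in which distinct words agree in at most $\epsilon N$ places and which have at least $Q^{N(\epsilon-1/(\sqrt Q-1)-o_N(1))}$ words [9].
- For all large $x$ there is a prime in $[x,x+x^{3/5}]$ [15].

**Lemma 2 (Achievable distance).** *There is a constant $C$ such that, for large $\ell$, we have $\Delta(R)\ge D_\ell$ whenever*
$$
R\le R_\ell-Cpe^{-\ell/5}.
$$
*If $q>2$, the same holds whenever $R\le R_\ell+p\,[\delta\ln2-H(2^{1-q}\delta)-Ce^{-\ell/5}]$.*

*Proof:* Choose a squared prime $Q=e^\ell(1+O(e^{-\ell/5}))$, and put
$$
n_0=\lceil e^{3\ell/4}\rceil,\qquad\sigma=pn_0=\Theta(e^{-\ell/4}),\qquad n=n_0N,\qquad k=\lfloor\sigma N\rfloor .
$$
Take an outer code as above with $\epsilon=(1-\delta)\sigma$. Call $2n_0$ of the field elements *active*, and map them bijectively to the vectors $\pm A\mathbf e_1,\dots,\pm A\mathbf e_{n_0}\in\mathbb R^{n_0}$. Map every other element to $\mathbf 0$.

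Translate the outer code by a uniformly random vector, keep the words with exactly $k$ active symbols, and apply the map symbol by symbol. The resulting codewords satisfy (3), because $kA^r\le npA^r=ns^r$. Two of them share a signed pulse only in a block where their outer symbols agree. Hence
$$
\|\mathbf x-\mathbf x'\|_q^q\ge2\big(k-(1-\delta)\sigma N\big)A^q=n\big(D_\ell-o_n(1)\big).
$$

It remains to count the codewords. Since $e^\ell=2/(\delta p)$, the symbols of a translated word are independently active with probability
$$
\alpha=2n_0/Q=\delta\sigma\big(1+O(e^{-\ell/5})\big).
$$
A given word is therefore kept with probability $e^{-N(d_0+o_n(1))}$, where
$$
d_0=\sigma\ln\frac\sigma\alpha+(1-\sigma)\ln\frac{1-\sigma}{1-\alpha}=\sigma\big[-\ln\delta-(1-\delta)+O(e^{-\ell/5})\big].
$$
Some translate keeps at least the expected number of words. Up to $o_n(1)$, its rate is at least
$$
\frac1{n_0}\Big[\Big((1-\delta)\sigma-\frac1{\sqrt Q-1}\Big)\ln Q-d_0\Big]\overset{(a)}=p\big[(1-\delta)\ell+\ln\delta+1-\delta+O(e^{-\ell/5})\big]\overset{(b)}=R_\ell+O(pe^{-\ell/5}).
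$$
Here $(a)$ uses $\ln Q/(\sigma\sqrt Q)=O(\ell e^{-\ell/4})$, and $(b)$ is (6).

For the second claim, take $Q=\frac12e^\ell(1+O(e^{-\ell/5}))$ and only $n_0$ active symbols, mapped to $A\mathbf e_1,\dots,A\mathbf e_{n_0}$. The same count gives a rate smaller by $p(1-\delta)\ln2$. On each support, let the $k$ signs range over a binary code of Hamming distance at least $2^{1-q}\delta k$. By the Gilbert–Varshamov bound this adds $p\,[\ln2-H(2^{1-q}\delta)]$ to the rate. Words with different supports keep the distance bound above. Words with the same support satisfy $\|\mathbf x-\mathbf x'\|_q^q\ge2^{1-q}\delta k(2A)^q=2\delta kA^q$. $\square$

## VII. Dominating measures

Fix constants $c_0\ge1$ and $0<\kappa_1\le\kappa_0\le\frac12$ with $c_0\kappa_0^{q-r}\le\frac12$. Call an even function $K$ *admissible* if, for some $v_*\in[\kappa_1,\kappa_0]$,
$$
K(v)\ge\begin{cases}e^{-c_0\ell|v|^q},&|v|\le v_*,\\ \min\{1,2^{|v|^q-1}\}\,e^{-\ell|v|^q},&|v|>v_*.\end{cases}
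$$
The kernel $K_0(v)=e^{-\ell|v|^q}$ is admissible, and it is the only one needed for $q\le2$.

A discrete positive measure $m$, of total mass $|m|$, is *dominating* for $K$ if
$$
(m*K)(v)\triangleq\sum_um(u)K(v-u)\ge e^{-t|v|^r}\qquad\text{for all }v\in\mathbb R, \tag{16}
$$
with finitely many atoms sufficing at each $v$.

**Lemma 3 (Dominating measures).** *For large $\ell$ the following hold.*

*(i) Every admissible $K$ has a dominating measure with $|m|\le1+(1-\delta+o(1))p$, uniformly in $K$.*

*(ii) If $q=2$ and $K=K_0$, the term $o(1)$ in (i) can be taken to be $O(e^{-\ell/4})$.*

*(iii) $K_0$ has a dominating measure with*
$$
\sum_{u,u'}m(u)m(u')K_0(u-u')\le1+2\big((1-\theta)^2+o(1)\big)e^{-2t}.
$$

*Proof:* (i) Fix $h\in(0,\kappa_1]$ with $c_0h^{q-1}\le\frac14$. With $\epsilon=o(1)$ positive and chosen below, put
$$
m(0)=1,\qquad m(\pm1)=(1+\epsilon)(1-\delta)e^{-t},\qquad m(\pm u_j)=e^{1-tu_j^r},
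$$
where $u_j=1+h+j/\ell$ for $j\ge0$. The atoms $\pm u_j$ have total mass $O(e^{-(1+h)t})$, so $|m|$ is as claimed.

Since $t-\ell(1-c_1/\ell)^{q-r}\to\ln\theta+(q-r)c_1$, we can fix a constant $c_1$ so large that $(1-\theta)e^{c_1/2}\ge1$ and
$$
t-\ell v^{q-r}\ge\kappa_1^{-r}\qquad\text{for }0\le v\le1-c_1/\ell . \tag{17}
$$
By symmetry it suffices to check (16) for $v\ge0$. There are four ranges.

*Range 1: $v\le1-c_1/\ell$.* The atom at $0$ suffices. For $v\le v_*$ we have $c_0\ell v^q\le\frac\ell2v^r\le tv^r$. For $v>v_*$, (17) gives $e^{tv^r}K(v)\ge e/2$.

*Range 2: $|v-1|\le c_1/\ell$.* Put
$$
\psi(v)=t(v^r-1),\qquad\varphi(v)=\psi(v)-\ell(v^q-1),\qquad G=\delta e^\varphi+(1-\delta)e^\psi .
$$
Then $G(1)=1$ and $G'(1)=rt-q\delta\ell=0$. On $[1-c_1/\ell,\frac54]$ we have $\varphi'\le-(q-r-o(1))\ell$ and $\varphi''=O(\ell)$, so $e^\varphi$ is convex there. The function $e^\psi$ is convex too. Hence $G\ge1$ on this interval.

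In Range 2 we have $K(v)\ge(1-o(1))e^{-\ell v^q}$ and, because $q>1$, also $K(v-1)\ge1-o(1)$. The atoms at $0$ and $1$ therefore give
$$
e^{tv^r}(m*K)(v)\ge(1-o(1))\big[G(v)+\epsilon(1-\delta)e^{\psi(v)}\big].
$$
As $\psi$ is bounded in this range, a suitable $\epsilon=o(1)$ makes the right side at least $1$.

*Range 3: $1+c_1/\ell\le v\le1+h$.* The atom at $1$ suffices, because
$$
e^{tv^r}m(1)K(v-1)\ge(1-\delta)e^{(t-\ell/4)(v-1)}\ge(1-\theta)e^{c_1/2}\ge1 .
$$

*Range 4: $v\ge1+h$.* Choose $j$ with $u_j\le v<u_j+1/\ell$. Then $K(v-u_j)\ge1/e$, so the atom at $u_j$ suffices.

(ii) Take $\epsilon=0$ and $h=\frac14$. Ranges 1 and 4 are unchanged. On $[1-c_1/\ell,\frac54]$, the atoms at $0$ and $1$ contribute exactly $\delta e^\varphi+(1-\delta)e^{\psi_1}$ to $e^{tv^r}(m*K_0)(v)$, where $\psi_1=\psi-\ell(v-1)^2$. There $\psi_1'\ge(\frac12-o(1))\ell$ and $\psi_1''=O(\ell)$, so this sum is convex. It has value $1$ and derivative $0$ at $v=1$, so it is at least $1$. The atoms $\pm u_j$ have mass $O(e^{-5t/4})=O(pe^{-\ell/4})$.

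(iii) Use the measure of (i), but with $m(0)=1-\epsilon_0$, where
$$
\epsilon_0=2(1-\delta)e^{-t}e^{-\ell(1+\ell^{-2})^q}=\big(2\theta(1-\theta)+o(1)\big)e^{-2t}.
$$
For $v\le\ell^{-2}$, the atoms $\pm1$ contribute at least $\epsilon_0$, which makes up the loss. In the rest of Range 1, (17) gives $e^{tv^r}K_0(v)\ge\exp(\ell^{-2r})\ge1/(1-\epsilon_0)$. In Range 2 the change is one more factor $1-o(1)$. Ranges 3 and 4 do not use the atom at $0$. So $m$ is dominating.

The double sum equals
$$
(1-\epsilon_0)^2+4m(1)e^{-\ell}+2m(1)^2+o(e^{-2t}).
$$
Since $e^{-\ell}=\delta e^{-t}$, the second term cancels $-2\epsilon_0$ up to $o(e^{-2t})$. This gives the claim. $\square$

## VIII. Converse lemmas

Fix a large $\ell$ and write $D=D_\ell$. We define a distortion $f$, a penalty $\omega$ and a constant $\chi$.

For $q\le2$, put $f(y)=|y|^q$, $\omega=0$ and $\chi=0$.

For $q>2$, put $\chi=\ln2$ and $a=\kappa A$, where $\kappa>0$ is a small constant depending on $q$ and $r$. Call $y$ *large* if $|y|>a$ and *small* otherwise, and put
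$$
\big(f(y),\omega(y)\big)=\begin{cases}\big(|y|^q,\ \ln2\big),&y\text{ large},\\ \big(2^q|y|^q,\ \lambda|y|^q\big),&y\text{ small}.\end{cases}
$$

**Lemma 4 (Test channel).** *There is $\eta_\ell=o(1)$, with $\eta_\ell=O(e^{-\ell/4})$ if $q=2$, such that the following holds. For every finitely valued $X$ with $\mathbb E|X|^r\le s^r$, there is a finitely valued $U$ with*
$$
\mathbb Ef(X-U)\le D/2,\qquad I(X;U)+\mathbb E\omega(X-U)\le R_\ell+(\chi\theta+\eta_\ell)p .
$$

*Proof:* With infima over finitely valued $U$, define
$$
\mathcal R(d)=\inf\{I+\mathbb E\omega:\ \mathbb Ef\le d\},\qquad F(\mu)=\inf\{I+\mathbb E\omega+\mu\,\mathbb Ef\}.
$$
The function $\mathcal R$ is finite, convex and nonincreasing on $[0,\infty)$. Hence $\mathcal R(D/2)=F(\mu)-\mu D/2$ for some $\mu\ge0$. The function $F$ is nonnegative, nondecreasing and concave, so $F(\mu)/\mu$ is nonincreasing.

Let $\ell_1\in[\ell-1,\ell+c_2]$, where $c_2=1-\ln(1-\theta)$. A subscript $1$ marks the quantities of Section III evaluated at $\ell_1$. Put
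$$
\mu_1=(\ell_1-\chi)/A_1^q,\qquad K(v)=\exp\{-\omega(A_1v)-\mu_1f(A_1v)\}.
$$
For $q\le2$ this is the kernel $K_0$ at $\ell_1$. For $q>2$ it equals $2^{|v|^q-1}e^{-\ell_1|v|^q}$ when $|v|>v_*=\kappa A/A_1$, and it is at least $e^{-c_0\ell_1|v|^q}$ otherwise. Since $A_1/A=\Theta(1)$, the constant $c_0$ can be chosen independently of $\kappa$. So $K$ is admissible once $\kappa$ is small enough.

Take $m$ from Lemma 3(i), or from Lemma 3(ii) if $q=2$, and keep only the finitely many atoms needed at the values of $X/A_1$. Given $X=A_1v$, let $U=A_1u$ with probability $m(u)K(v-u)/(m*K)(v)$. Then
$$
F(\mu_1)\overset{(a)}\le\ln|m|-\mathbb E\ln(m*K)(X/A_1)\overset{(b)}\le p_1(t_1+1-\delta_1)+\eta p\overset{(c)}=R_{\ell_1}+\tfrac{\lambda_1}2D_{\ell_1}+\eta p . \tag{18}
$$
Step $(a)$ bounds $I(X;U)$ by the conditional divergence from $m/|m|$. Step $(b)$ uses (16), the mass bound and $s^r/A_1^r=p_1$. Step $(c)$ is (7). Uniformly in $\ell_1$ we have $\eta=o(1)$, and $\eta=O(e^{-\ell/4})$ if $q=2$.

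There are three cases for $\mu$.

1. Suppose $\mu$ exceeds the value of $\mu_1$ at $\ell_1=\ell-1$. By (18) and (8),
$$
F(\mu)/\mu\le(1+o(1))(1+\gamma)e^{-\gamma}D/2<D/2 .
$$
This would give $\mathcal R(D/2)<0$, so the case does not occur.

2. Suppose $\mu$ is below the value of $\mu_1$ at $\ell_1=\ell+c_2$. Then $\mathcal R(D/2)\le F(\mu_1)\le(1+o(1))R_\ell/e<R_\ell$.

3. Otherwise $\mu=\mu_1$ for some $\ell_1$ in the interval, and (18) gives
$$
\mathcal R(D/2)\le\Lambda(\ell_1)+\chi\delta p\,(A/A_1)^q+\eta p,\qquad\Lambda(\ell_1)\triangleq R_{\ell_1}+\tfrac{\lambda_1}2(D_{\ell_1}-D).
$$
By (7), $\Lambda'(\ell_1)=\frac12(D_{\ell_1}-D)\,d\lambda_1/d\ell_1$. By (8), it follows that $\Lambda(\ell_1)\le R_\ell-c_3\ell p(\ell_1-\ell)^2$ for a constant $c_3>0$. Also $(A/A_1)^q=1+O(|\ell_1-\ell|)$. Maximizing over $\ell_1$ gives
$$
\mathcal R(D/2)\le R_\ell+\chi\big(\theta+O(1/\ell)\big)p+\eta p .
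$$

Finally, add $e^{-\ell/4}$ to the error term, in case the infimum is not attained. $\square$

**Lemma 5 (Converse for the distance).** *Put $\sigma_0=\epsilon_1=0$ if $q\le2$, and put $\sigma_0=p\,\ell^{-1/(2q)}$ and $\epsilon_1=2^q\ell^{-2}$ if $q>2$. For large $\ell$ and every $R>R_\ell+(\chi\theta+\eta_\ell)p+\sigma_0$,*
$$
\Delta(R)^{1/q}\le\big((1+\epsilon_1)D_\ell\big)^{1/q}+2 .
$$

*Proof:* Let $R$ exceed the threshold by $2\zeta$, and take a sequence of codebooks attaining $\Delta(R)$. Words are counted with multiplicity throughout.

*Reduction to one type.* Round every entry toward zero to an integer. This preserves (3) and changes each distance by at most $2n^{1/q}$.

Split each word into its entries of magnitude greater than $T$ and the remainder. Since $\|\mathbf x\|_1\le ns$, the number of possible first parts is at most
$$
e^{\zeta n/2}\Big(1+2\sum_{j>T}e^{-\zeta j/(2s)}\Big)^n .
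$$
This is at most $e^{\zeta n}$ for a large constant $T$. Keep the words with the most frequent first part, and subtract that part from each.

The words now lie in $\{-T,\dots,T\}^n$. Keep those of the most frequent type, which loses a factor polynomial in $n$. Along a subsequence these types converge to the law of a variable $X$ with $\mathbb E|X|^r\le s^r$.

*Choice of a center.* Take $U$ from Lemma 4. Choose joint types that converge to the law of $(X,U)$, have the type of the words as first marginal, and use only values of $U$ of positive probability.

Draw $\mathbf u$ with i.i.d. entries distributed as $U$. Each word has the chosen joint type with $\mathbf u$ with probability $e^{-n(I(X;U)+o_n(1))}$ [16, Ch. 2]. So for some $\mathbf u$, the family $\mathcal F$ of residuals $\mathbf y=\mathbf x-\mathbf u$ with this joint type satisfies
$$
\tfrac1n\ln|\mathcal F|\ge\mathbb E\omega(X-U)+\sigma_0+\zeta-o_n(1),\qquad\tfrac1n\sum_if(y_i)\le\tfrac D2+o_n(1)\quad(\mathbf y\in\mathcal F). \tag{19}
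$$

*A close pair.* Let $q\le2$, and draw $\mathbf Y,\mathbf Y'$ independently and uniformly from $\mathcal F$. Schoenberg's theorem, applied in each coordinate, gives
$$
\mathbb E\|\mathbf Y-\mathbf Y'\|_q^q\le2\,\mathbb E\|\mathbf Y\|_q^q\le n\big(D+o_n(1)\big).
$$
The same message is drawn twice with probability $1/|\mathcal F|\to0$. Hence two different messages satisfy
$$
\|\mathbf y-\mathbf y'\|_q^q\le n\big((1+\epsilon_1)D+o_n(1)\big). \tag{20}
$$
For $q>2$, (20) is derived from (19) in the Appendix. Undoing the rounding completes the proof. $\square$

## Appendix

*Proof of (20) for $q>2$.* Schoenberg's inequality is no longer available, because entries of opposite sign can be too far apart. The penalty $\omega$ pays for removing their effect. Let $S$ be the expectation of $|X-U|^q$ restricted to the event that $X-U$ is small, and put $\xi=\ell^{-1/q}$.

*Aligning the signs.* Every member of $\mathcal F$ has the same number $k_1$ of large entries. A uniformly random sign vector matches all large entries of a given member with probability $2^{-k_1}$. By (19) and the definition of $\omega$, we may therefore pass to a subfamily with
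$$
\tfrac1n\ln|\mathcal F|\ge\lambda S+\sigma_0+\zeta-o_n(1),
$$
in which large entries in the same coordinate always have the same sign.

*Marking coordinates.* While some unmarked coordinate is large in at least a fraction $\ell^{-2q}$ of the current family, mark it and keep only those members. Stop after at most
$$
J=\big\lceil4^qn(\xi D+\xi^{1-q}S)/a^q\big\rceil
$$
steps. We have $D/a^q=O(p)$ and $\xi^{1-q}/a^q=O(\xi\lambda)$. So $\frac1n\ln|\mathcal F|$ drops by at most $O(\xi\ln\ell)(p+\lambda S)+o_n(1)$. For large $\ell$ this is at most $\sigma_0+\lambda S+o_n(1)$, and the family remains exponentially large.

*Case 1: $J$ coordinates were marked.* Take any two members, and split each into its large entries and its small entries. For $y\ge y'\ge0$ we have $(y-y')^q\le y^q+y'^q-2y'^q$. Hence the large parts differ by at most $n(D+o_n(1))-2Ja^q$ in $\|\cdot\|_q^q$. The small parts differ by at most $n(2^qS+o_n(1))$. By the triangle inequality and (12),
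$$
\|\mathbf y-\mathbf y'\|_q^q\le n\big(D+2^q\xi D+4^q\xi^{1-q}S+o_n(1)\big)-2Ja^q\le n\big(D+o_n(1)\big).
$$

*Case 2: the process stopped earlier.* Draw $\mathbf Y,\mathbf Y'$ independently and uniformly from the family. If $Y_i$ and $Y_i'$ are both large or both small, then $|Y_i-Y_i'|^q\le f(Y_i)+f(Y_i')$. If only $Y_i$ is large, then coordinate $i$ is unmarked, and
$$
|Y_i-Y_i'|^q\le|Y_i|^q+2^q|Y_i|^{q-1}|Y_i'| .
$$
An unmarked coordinate is large with probability below $\ell^{-2q}$. So Hölder's inequality gives
$$
\mathbb E\big[|Y_i|^{q-1}\mathbb 1\{Y_i\text{ large}\}\big]\,\mathbb E|Y_i'|\le\ell^{-2}\,\mathbb E|Y_i|^q .
$$
Summing over $i$ and using (19), we obtain $\mathbb E\|\mathbf Y-\mathbf Y'\|_q^q\le n\big((1+2^q\ell^{-2})D+o_n(1)\big)$. Since $|\mathcal F|\to\infty$, (20) follows. $\square$
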